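# A SHORT PROOF OF GENERIC WELL-POSEDNESS FOR NONCONVEX OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zaslavski proved that, among optimal control problems whose integrands satisfy the Cesari growth condition and are lower semicontinuous in the state and the control, a generic problem in the closure of those with finite value has a unique, stable solution. The integrand need not be convex, and both convex set constraints and inequality constraints may vary with it. We give a short self-contained proof of this theorem which treats all of its variants at once. The constraints are combined into one scalar inequality, and the cost is penalized near an approximate minimizer over a *strict* relaxation of that inequality.

## 1. Introduction

Existence theorems of Tonelli type rest on a growth condition and a convexity condition (see [3]). Zaslavski [11] discovered that convexity can be dropped if one asks for a solution only for most integrands, in the sense of Baire category. Ioffe and Zaslavski [9] derived a result of this kind from a variational principle modelled on that of Deville, Godefroy and Zizler [4]. In [10] the control constraint was allowed to vary as well. This result is Theorem 4.2 of [13], where it is extended to mixed, endpoint, state and integral constraints. For related work see the survey [7], the monograph [14], and the variational principle for functional constraints in [8]. A recent application of the method of [4] to a different nonconvex problem is given in [1].

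The proof in [10, 13], the simplest one known to us, has several layers. Four hypotheses (A1)–(A4) imply a hypothesis (H1), which together with a further hypothesis (H2) implies the theorem. Hypothesis (A4) is checked anew for each class of constraints [13, Lemmas 8.2, 9.3, 10.2, 11.4, 12.5]. Each time one finds a continuity point of the optimal value of the relaxed problem, builds three nested relaxations near it, and uses a lemma on convex sets to preserve feasibility.

Three changes remove most of this work.

1. All constraints are written as one inequality $G\le 0$, in such a way that relaxing them by $r$ replaces $G$ by $G-r$.
2. We take an approximate minimizer over the set $\{G<\epsilon\}$. Since the inequality is strict, this point automatically has room to spare. No property of the value function is needed.
3. Convergence in measure is metrized so that the squared distance is itself an integral functional with a smooth integrand. It can then serve as the penalty in every class of integrands.

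The Baire scheme is that of [4, 9, 10]. The idea of relaxing the constraints and adding a nonnegative penalty is taken from [10, 13], as is the use of the Cesari condition in place of completeness of the space of trajectories. Squared distances are used as penalties by Borwein and Preiss [2]. The function by which we describe a convex set is the oriented distance of Hiriart-Urruty [5], written through the support function as in Hörmander [6]. What we contribute is the shorter argument. It uses no lemma from these papers, only textbook facts such as the theorems of Baire, Vitali and Lusin, Fatou's lemma, the Poincaré inequality and the separation theorem.

Section 2 states the main result, which contains Theorems 4.2, 9.1, 9.2, 10.1 and 11.3 of [13]. Sections 3–5 prove it. Section 6 obtains the other generic existence theorems of [13] for control problems and constrained minimization by the same argument.

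## 2. Optimal control problems with variable costs and constraints

Let $m,n,N\ge1$ and let $\Omega\subset\mathbb R^m$ be a bounded domain, with $\Omega=(T_1,T_2)$ if $m=1$. We write $z=(x,u)\in\mathbb R^n\times\mathbb R^N$. Fix a nonempty relatively closed set $M\subset\Omega\times\mathbb R^{n+N}$ and a continuous map $H:M\to\mathbb R^{mn}$. Let $A$ be the projection of $M$ onto the $(t,x)$-space. Fix also nonempty closed sets $B_1,B_2\subset\mathbb R^n$ if $m=1$, and $\theta^*\in (W^{1,1}(\Omega))^n$ if $m>1$.

Let $X$ be the set of pairs $z=(x,u)$, with $x\in(W^{1,1}(\Omega))^n$ and $u$ measurable, such that
$$
(t,z(t))\in M,\qquad \nabla x(t)=H(t,z(t))\qquad\text{for a.e. }t\in\Omega,
$$
and such that $x(T_i)\in B_i$, $i=1,2$, if $m=1$, or $x-\theta^*\in(W_0^{1,1}(\Omega))^n$ if $m>1$. Functions which agree a.e. are identified, and for $m=1$ we use the absolutely continuous representative of $x$.

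The set $X$ lies in the space $L^0$ of measurable maps $\Omega\to\mathbb R^{n+N}$. On $L^0$ put
$$
\rho(z,w)^2=\int_\Omega q(z(t)-w(t))\,dt,\qquad q(y)=\frac{|y|^2}{1+|y|^2}. \tag{2.1}
$$
The function $s\mapsto s/\sqrt{1+s^2}$ is increasing and subadditive on $[0,\infty)$, so $\rho$ is a metric by Minkowski's inequality. It generates the uniformity of convergence in measure, which is the one used in [13]. In particular $(L^0,\rho)$ is complete.

**Function spaces.** We use four spaces of functions with values in $(-\infty,\infty]$.

- $\mathfrak M$ consists of the functions $f$ on $M$ which are measurable for the product of the Lebesgue $\sigma$-algebra in $t$ and the Borel $\sigma$-algebra in $z$, are lower semicontinuous in $z$ for a.e. $t$, and satisfy $f(t,z)\ge-\lambda(t)$ for some nonnegative $\lambda\in L^1(\Omega)$.
- $\mathcal M$ consists of those $f\in\mathfrak M$ which satisfy the *Cesari condition*: for each $\epsilon>0$ there is a nonnegative $\psi_\epsilon\in L^1(\Omega)$ with
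$$
|H(t,z)|\le\psi_\epsilon(t)+\epsilon f(t,z),\qquad (t,z)\in M. \tag{2.2}
$$
- $\mathcal C$ consists of the lower semicontinuous functions $\xi$ on $B_1\times B_2$ which are bounded below.
- $\mathcal K$ consists of the functions $\kappa$ on $A$ which are lower semicontinuous in $x$ for a.e. $t$.

On each of these spaces the *strong* topology is that of uniform convergence, with the convention $\infty-\infty=0$. The *weak* topology comes from the uniformity in which $f,f'\in\mathfrak M$ are *$\epsilon$-close* if there is $\phi\ge0$ with $\int_\Omega\phi\le1$ such that
$$
|f-f'|<\epsilon\bigl(1+\phi(t)+\max\{|f|,|f'|\}\bigr) \tag{2.3}
$$
for a.e. $t$ and all $z$ with $(t,z)\in M$. For $\mathcal C$ and $\mathcal K$ one uses the same inequality with $\phi=0$. Note that (2.3) fails at any point where exactly one of the two functions is infinite.

**Costs.** The integrand $f$ ranges over $\mathcal M$, over its lower semicontinuous members, or over its finite-valued continuous members. In each case we may require in addition that $f$ be finite-valued and of class $C^k$, $k\ge1$, either in $u$ (if $M=A\times\mathbb R^N$) or in $z$ (if $M=\Omega\times\mathbb R^{n+N}$). The strong topology is then that of uniform convergence together with the corresponding derivatives of order at most $k$, and the weak topology is unchanged. This gives the nine classes of [13].

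If $m=1$, an endpoint cost $\xi$ ranges over $\mathcal C$, over its finite-valued continuous members, or over a single element of $\mathcal C$. If $m>1$, all terms involving $\xi$ are omitted.

**Constraints.** Let $S(\mathbb R^p)$ be the set of nonempty closed convex subsets of $\mathbb R^p$. Fix a finite, possibly empty, list of constraints of the following types.

- **(C1)** $u(t)\in U(t,x(t))$ a.e., where $U:A\to S(\mathbb R^N)$ has a closed graph in $A\times\mathbb R^N$.
- **(C2)** $z(t)\in Q(t)$ a.e., where $Q:\Omega\to S(\mathbb R^{n+N})$ has a closed graph in $\Omega\times\mathbb R^{n+N}$.
- **(C3)** $x(T_i)\in C$, where $m=1$, $i\in\{1,2\}$ and $C\in S(\mathbb R^n)$.
- **(C4)** $\kappa(t,x(t))\le0$ a.e., where $\kappa\in\mathcal K$.
- **(C5)** $\int_\Omega h(t,z(t))\,dt\le0$, where $h\in\mathfrak M$.

Each of the parameters $U,Q,C,\kappa,h$ is either held fixed or ranges over the indicated space. The functions $\kappa$ and $h$ may also be restricted to be lower semicontinuous, or finite-valued and continuous. For $U,Q,C$ both topologies are that of uniform convergence in the Hausdorff distance $d_H$.

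A *datum* $a$ consists of $f$, $\xi$ and the parameters of the constraints. The space $\mathcal D$ of data carries the product strong topology and the coarser product weak topology. For $a\in\mathcal D$ and $z\in X$ put
$$
F_a(z)=\int_\Omega f(t,z(t))\,dt+\xi(x(T_1),x(T_2)).
$$
Let $J_a(z)=F_a(z)$ if $z$ satisfies the constraints, and $J_a(z)=\infty$ otherwise. Put $v(a)=\inf_XJ_a$, and let $\mathcal A$ be the strong closure of $\{a\in\mathcal D:v(a)<\infty\}$. We call $z$ a *$\delta$-minimizer* of $J_a$ if $J_a(z)\le v(a)+\delta$.

**Theorem 2.1.** *There is a strongly dense subset $\mathcal B$ of $\mathcal A$ which is a countable intersection of weakly open sets and has the following properties for each $a\in\mathcal B$.*

1. *The value $v(a)$ is finite and is attained at exactly one point $\bar z\in X$.*
2. *For each $\epsilon>0$ there are a weak neighborhood $\mathcal V$ of $a$ and $\delta>0$ such that, for all $c\in\mathcal V$, the value $v(c)$ is finite and every $\delta$-minimizer $z$ of $J_c$ satisfies $\rho(z,\bar z)\le\epsilon$ and $|J_c(z)-v(a)|\le\epsilon$.*

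The theorems of [13] are the following special cases.

| Theorem of [13] | Set $M$ | Constraints |
|---|---|---|
| 4.2 | $A\times\mathbb R^N$ | one (C1) |
| 9.1 | graph of a fixed constraint map | none |
| 9.2 | $\Omega\times\mathbb R^{n+N}$ | one (C2) |
| 10.1 | $A\times\mathbb R^N$ (with $m=1$, $B_i=\mathbb R^n$) | one (C1), two (C3) |
| 11.3 | $A\times\mathbb R^N$ | one (C1), one (C4), finitely many (C5) |

## 3. A variational principle with one scalar constraint

In this section $(Z,\rho)$ is any metric space, $X\subset Z$, and $W$ is a dense subset of $Z$. The data space $\mathcal D$ is any complete metric space. Its topology is called strong, and a coarser topology on $\mathcal D$ is called weak.

With each $a\in\mathcal D$ are associated a function $F_a:X\to(-\infty,\infty]$ which is bounded below and a function $G_a:X\to[-\infty,\infty]$. Let $J_a=F_a$ on $\{G_a\le0\}$ and $J_a=\infty$ elsewhere. Define $v$ and $\mathcal A$ as before.

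Let $\tau(s)=s/(1+|s|)$, extended to an increasing homeomorphism of $[-\infty,\infty]$ onto $[-1,1]$. Our hypotheses are the following.

- **(P1)** For all $a\in\mathcal D$ and $D\in\mathbb R$, the set $\{J_a\le D\}$ is complete.
- **(P2)** The maps $a\mapsto\tau\circ F_a$ and $a\mapsto\tau\circ G_a$ are continuous from the weak topology to the topology of uniform convergence on $X$.
- **(P3)** For each $a\in\mathcal D$ and each strong neighborhood $\mathcal N$ of $a$ there is $\epsilon>0$ such that, for all $w\in W$ and $r\in(0,\epsilon)$, some $b\in\mathcal N$ satisfies
$$
F_b=F_a+\epsilon\rho(\cdot,w)^2,\qquad G_b=G_a-r. \tag{3.1}
$$

**Theorem 3.1.** *Under (P1)–(P3), the conclusion of Theorem 2.1 holds.*

*Proof.* Let $\gamma>0$. Call a weakly open set $\mathcal V\subset\mathcal D$ *$\gamma$-good* if there are $w\in Z$, $\alpha\in\mathbb R$ and $\delta>0$ such that, for each $c\in\mathcal V$, the value $v(c)$ is finite and every $\delta$-minimizer $z$ of $J_c$ satisfies
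$$
\rho(z,w)\le\gamma,\qquad |J_c(z)-\alpha|\le\gamma. \tag{3.2}
$$
The union $\mathcal O_\gamma$ of all $\gamma$-good sets is weakly open and is contained in $\mathcal A$.

*Step 1: $\mathcal O_\gamma$ is strongly dense in $\mathcal A$.* Let $v(a)<\infty$, let $\mathcal N$ be a strong neighborhood of $a$, and take $\epsilon$ from (P3). Put
$$
Y=\{G_a<\epsilon\},\qquad \alpha=\inf_YF_a\in\mathbb R,\qquad \delta=\tfrac13\min\{\gamma,\epsilon\gamma^2\}.
$$
Choose $z_0\in Y$ with $F_a(z_0)<\alpha+\delta$. Since $G_a(z_0)<\epsilon$, there is $r\in(0,\epsilon)$ with $G_a(z_0)<r$. Since $W$ is dense, there is $w\in W$ with $F_a(z_0)+\epsilon\rho(z_0,w)^2<\alpha+\delta$. Let $b\in\mathcal N$ satisfy (3.1). Then $G_b(z_0)<0$ and $F_b(z_0)<\alpha+\delta$.

By (P2), and because $\tau$ is strictly increasing, $b$ has a weakly open neighborhood $\mathcal V$ such that for all $c\in\mathcal V$ and $z\in X$,
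$$
G_c(z_0)<0,\qquad F_c(z_0)<\alpha+\delta, \tag{3.3}
$$
$$
G_c(z)\le0\ \Longrightarrow\ G_b(z)<\epsilon-r, \tag{3.4}
$$
$$
F_c(z)\le\alpha+2\delta\ \Longrightarrow\ F_b(z)<\alpha+3\delta, \tag{3.5}
$$
$$
F_c(z)\le\alpha-\delta\ \Longrightarrow\ F_b(z)<\alpha. \tag{3.6}
$$
Let $c\in\mathcal V$. By (3.3), $v(c)<\alpha+\delta$, so $v(c)$ is finite. A $\delta$-minimizer $z$ of $J_c$ therefore has $G_c(z)\le0$ and $J_c(z)=F_c(z)<\alpha+2\delta$. By (3.4), $z\in Y$. Hence, by (3.1) and (3.5),
$$
\alpha+\epsilon\rho(z,w)^2\le F_b(z)<\alpha+3\delta .
$$
This gives $\rho(z,w)\le\gamma$. It also gives $F_b(z)\ge\alpha$, so $F_c(z)>\alpha-\delta$ by (3.6). Thus (3.2) holds, $\mathcal V$ is $\gamma$-good, and $b\in\mathcal N\cap\mathcal O_\gamma$.

*Step 2: conclusion.* By Baire's theorem, $\mathcal B=\bigcap_{j\ge1}\mathcal O_{1/j}$ is strongly dense in $\mathcal A$. Let $a\in\mathcal B$. For each $j$, a minimizing sequence of $J_a$ eventually lies in a ball of radius $1/j$, so it is a Cauchy sequence. By (P1) it converges to a point $\bar z$ with $J_a(\bar z)\le D$ for all $D>v(a)$, that is, to a minimizer.

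Given $\epsilon>0$, take $\gamma=1/j\le\epsilon/2$ and a $\gamma$-good set $\mathcal V\ni a$. Apply (3.2) both to $(a,\bar z)$ and to $(c,z)$. The triangle inequality gives assertion (2). Assertion (2) with $c=a$ shows that the minimizer is unique. ∎

## 4. Auxiliary results for hypotheses (P1) and (P2)

We return to the setting of Section 2. From now on $X$ is replaced by the set of its elements which satisfy those constraints whose parameters are held fixed. This does not affect Theorem 2.1, since every $J_a$ is infinite at the deleted points.

We first define $G_a$. For a nonempty closed convex subset $C$ of a real normed space, put
$$
C^r=\{y:\operatorname{dist}(y,C)\le r\},\qquad \sigma_C(y)=\sup_{\|e\|=1}\Bigl(e(y)-\sup_Ce\Bigr)\in[-\infty,\infty),
$$
where $e$ runs over the continuous linear functionals of norm one. Then
$$
C=\{\sigma_C\le0\},\qquad \sigma_{C^r}=\sigma_C-r,\qquad \sigma_C-r\le\sigma_{C'}\le\sigma_C+r\ \text{ if } d_H(C,C')\le r. \tag{4.1}
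$$
The first relation is the separation theorem. The second follows from $\sup_{C^r}e=\sup_Ce+r$. The third follows from the second, because $C'\subset C^r$ and $C\subset(C')^r$.

To a constraint of type (C1), …, (C5) we assign, respectively, the following function of $z\in X$:
$$
\begin{gathered}
\operatorname*{ess\,sup}_t\,\sigma_{U(t,x(t))}(u(t)),\qquad \operatorname*{ess\,sup}_t\,\sigma_{Q(t)}(z(t)),\qquad \sigma_C(x(T_i)),\\
\operatorname*{ess\,sup}_t\,\kappa(t,x(t)),\qquad \frac1{\operatorname{mes}\Omega}\int_\Omega h(t,z(t))\,dt .
\end{gathered}\tag{4.2}
$$
Here the essential supremum is the least element of $[-\infty,\infty]$ which is an upper bound outside a null set, so no measurability is required.

Let $G_a$ be the maximum of the functions (4.2) over the variable constraints, with $G_a\equiv-\infty$ if there are none. Then $z$ satisfies the constraints exactly when $G_a(z)\le0$. Each $F_a$ is bounded below, so $J_a$ has the form required in Section 3.

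**Lemma 4.1.** *Hypothesis (P1) holds.*

*Proof.* Let $z_j=(x_j,u_j)$ be a Cauchy sequence with $J_a(z_j)\le D$. It converges in $L^0$ to some $z=(x,u)$, and after passing to a subsequence we may assume that it converges a.e. Since $M$ is closed and $H$ is continuous, $(t,z(t))\in M$ and $\nabla x_j(t)\to H(t,z(t))$ for a.e. $t$.

By (2.2), $f+\psi_1\ge0$. As $\xi$ is bounded below, the integrals $\int_\Omega(f(t,z_j)+\psi_1)\,dt$ are bounded by a constant $K$. So for every measurable $E\subset\Omega$ and every $\epsilon>0$, (2.2) gives
$$
\int_E|\nabla x_j|\,dt\le\int_E\psi_\epsilon\,dt+\epsilon K .
$$
The gradients are thus uniformly integrable, and by Vitali's theorem they converge to $H(\cdot,z)$ in $L^1$.

If $m>1$, the Poincaré inequality applied to $x_j-x_l\in(W_0^{1,1}(\Omega))^n$ shows that $x_j\to x$ in $W^{1,1}$. If $m=1$, then $x_j$ converges at some point, so $x_j\to x$ in $W^{1,1}$ and uniformly on $[T_1,T_2]$. In both cases $\nabla x=H(\cdot,z)$ and the boundary condition is satisfied.

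Finally, all constraints, fixed or variable, pass to the limit. For (C1)–(C3) this follows from closedness, for (C4) from lower semicontinuity, and for (C5) from lower semicontinuity and Fatou's lemma. Lower semicontinuity and Fatou's lemma also give $F_a(z)\le D$. Hence $z\in X$ and $J_a(z)\le D$. ∎

**Lemma 4.2.** *Hypothesis (P2) holds.*

*Proof.* For real $s,s'$ we have $(1+|s|)(\tau(s)-\tau(s'))=s-s'+\tau(s')(|s'|-|s|)$. By symmetry,
$$
|\tau(s)-\tau(s')|\le\frac{2|s-s'|}{1+\max\{|s|,|s'|\}}. \tag{4.3}
$$
Fix $b\in\mathcal D$ and $\epsilon\le1/2$. Let each component of $c$ be $\epsilon$-close to the corresponding component of $b$, in the sense of (2.3) for functions and of $d_H$ for sets. These $c$ form a weak neighborhood of $b$. We mark the components of $c$ by primes.

Since $\tau$ commutes with maxima and essential suprema, the functions (4.2) can be treated one at a time. For (C1)–(C4), relations (4.1), (2.3) and (4.3) show that their compositions with $\tau$ change by at most $2\epsilon$.

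Consider the cost. By (2.3), for a.e. $t$ the functions $f$ and $f'$ are infinite at the same points, and elsewhere
$$
|f-f'|\le2\epsilon\bigl(1+\phi+\min\{|f|,|f'|\}\bigr).
$$
So their integrals along a given $z\in X$ are both finite or both equal to $\infty$. If they are finite and $f\ge-\lambda$, then $|f|\le f+2\lambda$ gives
$$
\Bigl|\int_\Omega f(t,z)\,dt-\int_\Omega f'(t,z)\,dt\Bigr|\le2\epsilon\Bigl(\operatorname{mes}\Omega+1+2\int_\Omega\lambda\,dt+\int_\Omega f(t,z)\,dt\Bigr). \tag{4.4}
$$
Likewise $\xi$ and $\xi'$ are infinite at the same points, and elsewhere $|\xi-\xi'|\le2\epsilon(1+2|\inf\xi|+\xi)$.

Adding these estimates, we find that $F_b$ and $F_c$ are infinite at the same points, and elsewhere $|F_b-F_c|\le K\epsilon(1+|F_b|)$, with $K$ depending only on $b$. By (4.3), $|\tau\circ F_b-\tau\circ F_c|\le2K\epsilon$ on $X$. Estimate (4.4) with $h$ in place of $f$ deals with (C5) in the same way. ∎

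## 5. Proof of Theorem 2.1

We apply Theorem 3.1 with $Z=L^0$. For $W$ we take the restrictions to $\Omega$ of the continuous maps $\mathbb R^m\to\mathbb R^{n+N}$, which are dense by Lusin's theorem. In view of Lemmas 4.1 and 4.2, it remains to check that $\mathcal D$ is complete and that (P3) holds.

If a map $V$ with values in $S(\mathbb R^p)$ has a closed graph, then so does the pointwise enlargement $V^r$, because closed balls in $\mathbb R^p$ are compact. We use this in both verifications.

*Completeness.* Uniform limits preserve measurability, lower semicontinuity, continuity, integrable lower bounds and condition (2.2). When the derivatives converge uniformly they also preserve the class $C^k$. The space $S(\mathbb R^p)$ is complete for $d_H$. If maps $V_j$ with closed graphs lie within uniform distance $r_j\to0$ of $V$, then the graph of $V$ is the intersection of the closed graphs of the maps $V_j^{r_j}$. Thus $\mathcal D$ is complete in the strong topology.

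*Hypothesis (P3).* Given $a\in\mathcal D$, $w\in W$ and $0<r<\epsilon$, define $b$ by keeping $\xi$ and replacing the integrand and the variable parameters by
$$
f(t,z)+\epsilon\,q(z-w(t)),\qquad U^r,\qquad Q^r,\qquad C^r,\qquad \kappa-r,\qquad h-r. \tag{5.1}
$$
The term added to $f$ is nonnegative, continuous in $(t,z)$ and smooth in $z$. So every component remains in its class, and $b\in\mathcal D$.

The function $q$ and each of its derivatives are bounded. Hence $b\to a$ strongly as $\epsilon\to0$, uniformly in $w$ and $r$. Finally, (3.1) is immediate from (2.1), (4.1) and (4.2). This proves (P3) and the theorem. ∎

## 6. Extensions

**Minimization problems with constraints.** Let $(X,d)$ be a complete metric space. Consider the minimization of $f$ subject to finitely many inequalities $g_i\le0$. Here $f,g_i:X\to(-\infty,\infty]$ are lower semicontinuous and $f$ is bounded below. Each function may also be required to be finite-valued, finite-valued and continuous, or bounded below. If $X$ is a Banach space, we may add a constraint $x\in C$, where $C$ ranges over the nonempty closed convex sets with the Hausdorff distance.

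The weak topology on functions is given by (2.3) with $\phi=0$. The strong topology is that of uniform convergence, or the finer one in which the Lipschitz constants of the differences, on the common domain, must also tend to zero. In either case the data space is complete. The following result contains Theorems 12.1–12.3 of [13], the first two of which come from [12].

**Theorem 6.1.** *The conclusion of Theorem 2.1 holds for these problems, with $d$ in place of $\rho$.*

*Proof.* Apply Theorem 3.1 with $Z=W=X$, $\rho=\min\{1,d\}$, $F_a=f$, and $G_a$ the maximum of the $g_i$ and, if $C$ is present, of $\sigma_C$. The sublevel sets of $J_a$ are closed, which gives (P1). Relations (4.1) and (4.3) give (P2). For (P3), use $f+\epsilon\rho(\cdot,w)^2$, $g_i-r$ and $C^r$, and note that $\rho(\cdot,w)^2$ is bounded by $1$ and is $2$-Lipschitz. ∎

**Remark 6.2.** Theorems 2.1, 2.2 and 3.1 of [13], which come from [11], concern finite-valued lower semicontinuous costs with no variable constraints. When $m=1$ the state constraint is imposed there for all $t$, which is equivalent to imposing it a.e. because it is closed and $x$ is continuous.

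These theorems use a single complete metrizable topology on the data. It is finer than our weak topology and coarser than uniform convergence. If we take it as both the weak and the strong topology, then (P1)–(P3) remain true and Theorem 3.1 applies.

They also assert that the generic sets for continuous data, and for a fixed $\xi$, can be chosen inside the generic set for the whole space. Let $\mathcal D'$ be one of these closed subspaces. The perturbation (5.1) preserves $\mathcal D'$. So Step 1 of the proof of Theorem 3.1 shows that $\mathcal O_\gamma\cap\mathcal D'$ is dense in the closure of $\{a\in\mathcal D':v(a)<\infty\}$. By Baire's theorem, the sets $\mathcal B\cap\mathcal D'$ have the required properties.
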